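# A short proof of fixed precision for the median of products of MCMC averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A product of expectations $u=\mu_1\cdots\mu_k$ can be estimated by multiplying $k$ independent Markov chain averages and taking the median of several such products. Niemiro and Pokarowski found explicit simulation lengths which guarantee $\mathbb P(|\hat u/u-1|\le\varepsilon)\ge1-\alpha$. Their theorem concerns functions with values in $[0,1]$ and finite, possibly nonreversible chains whose multiplicative reversibilizations have a spectral gap. We give a short, self-contained proof, with the same hypotheses and constants. One first-moment inequality, applied twice, controls both the bias and the mean square error of an average. These bounds pass to the product by monotonicity, because its mean square error is a polynomial with nonnegative coefficients in the biases and mean square errors of the factors.

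## 0 Introduction

Partition functions and other quantities of computational interest are often written as products $u=\mu_1\cdots\mu_k$, where each $\mu_j$ is an expectation under a distribution accessible only through a Markov chain. A natural estimate of $u$ is a product of trajectory averages. Its dependence on the warm-up and the sample size was studied by Fishman [2]. The confidence level can then be raised by taking a median of independent repetitions, as in Jerrum, Valiant and Vazirani [3].

Niemiro and Pokarowski [5] determined explicitly how much simulation suffices for a prescribed relative precision and confidence. We know of no other proof of their theorem. (Our statement of it, and the numbers of results quoted from [5], follow the manuscript version.) Their argument has two substantial parts. The first treats a single chain. It establishes contraction of the chi-square distance, splits the mean square error (MSE) into a stationary and a transient part, and compares the stationary part with the asymptotic variance by means of the fundamental matrix. The second treats the product. It expands two products to first order, cancels the linear bias terms, and controls the remainders through auxiliary parameters and a numerical estimate.

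In this paper both parts are replaced by shorter arguments.

For a single chain, we bound the bias of the average of an arbitrary function by looking at one term of an $L^2$ norm. The MSE is at most $2/n$ times the *expected average* of one auxiliary function, so the same inequality bounds it too. The chi-square distance, the stationary MSE, the asymptotic variance and the fundamental matrix do not appear.

For the product, the difficulty is that the biases have unknown signs and are of the same order as the mean square errors. Estimating the first two moments of the product separately loses a factor of three in the leading term. We observe that the MSE of the product is a polynomial with nonnegative coefficients. Every bias and every MSE may therefore be replaced by its upper bound at once, and no remainders arise.

Several ingredients come from earlier work. Multiplicative reversibilization is due to Fill [1], and the contraction (2.1) and the pointwise estimate in Lemma 2.2 are standard. Applying a convergence bound to the functions $gP^rg$ is also a known device: see Rudolf [6, Proposition 7] for reversible chains, [7] for further results, and especially Łatuszyński and Niemiro [4, Theorem 3.1], who dominate these functions by a single one under a drift condition. Lemma 2.3 is an $L^2$ version of their argument. The identity that opens the proof of Lemma 3.1 is Lemma 3.3 of [5], and our median bound is the one used there. The contribution of this paper is the positivity argument in Lemma 3.1 and the resulting short route to the theorem. The two-sided MSE estimate of [5, Theorem 2.7] is not needed, and we do not reprove it.

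Section 1 describes the estimator and states the theorem. Section 2 deals with one chain, and Section 3 with products and medians. The proof is completed in Section 4.

## 1 Main result

For $j=1,\dots,k$, let $P_j$ be a transition matrix on a finite set, with a strictly positive stationary distribution $\pi_j$. Let $f_j$ be a function on this set and $x_j$ a starting state. Put $\mu_j=\sum_x f_j(x)\pi_j(x)$ and $u=\mu_1\cdots\mu_k$.

Given integers $t\ge0$ and $n,m\ge1$, the estimate $\hat u$ is computed as follows.

1. For $i=1,\dots,m$ and $j=1,\dots,k$, run a chain $X_{ij}^0,X_{ij}^1,\dots$ with transition matrix $P_j$, started at $x_j$. All $mk$ chains are independent.
2. Form the averages $Y_{ij}=\frac1n\sum_{l=t}^{t+n-1}f_j(X_{ij}^l)$ and the products $Y_i=Y_{i1}\cdots Y_{ik}$.
3. Return $\hat u=\operatorname{med}(Y_1,\dots,Y_m)$.

The assumptions are those of [5]. There are numbers $\mu_*>0$, $\pi_*>0$ and $0\le\lambda_*<1$ such that, for every $j$,
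$$0\le f_j\le1,\qquad \mu_j\ge\mu_*,\qquad \pi_j(x_j)\ge\pi_*,$$
and the second largest eigenvalue, counted with multiplicity, of the multiplicative reversibilization
$$M_j=P_j\operatorname{diag}(\pi_j)^{-1}P_j^{T}\operatorname{diag}(\pi_j)$$
is at most $\lambda_*^2$. Let $\varrho_*=1/(1-\lambda_*)$.

Fix any $a\in(0,1/4]$ and define
$$C_1=\frac2a,\qquad C_2=\frac{-2}{\ln[4a(1-a)]}.$$
The constants of [5] are given by these formulas at $a=a^*\simeq0.11969$, the value that minimizes $C_1C_2$. They are $C_1\simeq16.710$ and $C_2\simeq2.315$, quoted there in rounded form as $16.7$ and $2.3$.

**Main Theorem.** *Under the above assumptions, let $0<\varepsilon<1$ and $0<\alpha<1/2$. Suppose that*

- $t\ge\varrho_*\ln\big(\pi_*^{-1/2}\mu_*^{1/2}\big)$,
- $n\ge C_1\varrho_*\mu_*^{-1}k\,\varepsilon^{-2}(1+\varepsilon^2)$,
- *$m$ is odd and* $m\ge C_2\ln\frac1{2\alpha}$.

*Then* $\mathbb P(|\hat u/u-1|\le\varepsilon)\ge1-\alpha$.

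## 2 Bias and MSE of a single average

Throughout this section we fix one of the chains, $X^0,X^1,\dots$, drop the indices $i$ and $j$, and call the starting state $x_0$. We assume that $t$ satisfies the condition of the Main Theorem. For a function $h$ write
$$\pi h=\sum_x h(x)\pi(x),\qquad \|h\|^2=\pi(h^2),\qquad \bar h=\frac1n\sum_{l=t}^{t+n-1}h(X^l).$$

The eigenvalue assumption enters only through the inequality
$$\|P^lh\|\le\lambda_*^l\|h\|\qquad\text{if }\pi h=0.\tag{2.1}$$
To see it, let $P^*=\operatorname{diag}(\pi)^{-1}P^T\operatorname{diag}(\pi)$ be the adjoint of $P$ in $L^2(\pi)$. The self-adjoint operator $P^*P$ fixes the constants and has the same eigenvalues as $M=PP^*$. Its eigenvalues on $\{h:\pi h=0\}$ are therefore at most $\lambda_*^2$, and on this subspace $\|Ph\|^2=\langle h,P^*Ph\rangle\le\lambda_*^2\|h\|^2$. Since $\pi(Ph)=\pi h$, the inequality can be iterated.

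### 2.1 Bias

**2.2 Lemma.** *For every function $h$,*
$$|\mathbb E\bar h-\pi h|\le\frac{\varrho_*}{n\sqrt{\mu_*}}\,\|h\|.$$

*Proof.* Any function $\varphi$ satisfies $\pi_*\varphi(x_0)^2\le\|\varphi\|^2$. Take $\varphi=P^l(h-\pi h)$. By (2.1) and $\|h-\pi h\|\le\|h\|$,
$$|\mathbb Eh(X^l)-\pi h|=|\varphi(x_0)|\le\lambda_*^l\,\|h\|/\sqrt{\pi_*}.$$
Now sum over $l$ and use $\sum_{l\ge t}\lambda_*^l=\varrho_*\lambda_*^t\le\varrho_*e^{-t/\varrho_*}\le\varrho_*\sqrt{\pi_*/\mu_*}$. ∎

### 2.2 Mean square error

Let $g=f/\mu-1$, so that $\bar g$ is the relative error of $\bar f$. Put
$$\delta=\frac{\varrho_*}{n\mu_*}.$$

**2.3 Lemma.** *We have $|\mathbb E\bar g|\le\delta$ and $\mathbb E\bar g^{\,2}\le2\delta+2\delta^2$.*

*Proof.* Clearly $\pi g=0$. From $0\le f\le1$ we get $|g|\le1/\mu_*$ and $\|g\|^2\le\pi(f^2)/\mu^2\le1/\mu_*$. The first claim is thus Lemma 2.2 with $h=g$.

For the second, take $h=|g|\,G$, where $G=\sum_{r\ge0}|P^rg|$. By (2.1), $\|G\|\le\varrho_*/\sqrt{\mu_*}$, and so
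$$\pi h\le\|g\|\,\|G\|\le\varrho_*/\mu_*,\qquad \|h\|\le\|G\|/\mu_*\le\varrho_*/\mu_*^{3/2}.$$
Expand $\bar g^{\,2}$, counting the nonnegative diagonal terms twice. With $l,l'$ ranging over $t,\dots,t+n-1$, the Markov property gives
$$\mathbb E\bar g^{\,2}\le\frac2{n^2}\sum_{l\le l'}\mathbb E\big[g(X^l)\,(P^{l'-l}g)(X^l)\big]\le\frac2n\,\mathbb E\bar h.$$
By Lemma 2.2, the right side is at most
$$\frac2n\Big(\pi h+\frac{\varrho_*}{n\sqrt{\mu_*}}\|h\|\Big)\le2\delta+2\delta^2.\qquad∎$$

## 3 Products and medians

**3.1 Lemma.** *Let $Z_1,\dots,Z_k$ be independent, with $|\mathbb EZ_j-1|\le b$ and $\mathbb E(Z_j-1)^2\le v$ for all $j$. Then*
$$\mathbb E(Z_1\cdots Z_k-1)^2\le(1+2b+v)^k-2(1+b)^k+1.$$

*Proof.* Let $b_j=\mathbb EZ_j-1$ and $v_j=\mathbb E(Z_j-1)^2$. By independence, the left side equals
$$\prod_{j=1}^k(1+2b_j+v_j)-2\prod_{j=1}^k(1+b_j)+1.$$
As a polynomial in the $b_j$ and $v_j$, this has nonnegative coefficients. Indeed, its constant term is zero, a monomial $\prod_{j\in J}b_j$ with $J\neq\emptyset$ has coefficient $2^{|J|}-2\ge0$, and all other monomials come from the first product. Since $|b_j|\le b$ and $0\le v_j\le v$, its value is at most the value at $b_j=b$, $v_j=v$. ∎

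**3.2 Lemma.** *Let $m$ be odd and let $W_1,\dots,W_m$ be independent and identically distributed. Suppose each lies outside an interval $I$ with probability $p\le a\le1/2$. Then*
$$\mathbb P\big(\operatorname{med}(W_1,\dots,W_m)\notin I\big)\le\tfrac12\,[4a(1-a)]^{m/2}.$$

*Proof.* If the median is outside $I$, the set $\{i:W_i\notin I\}$ has more than $m/2$ elements. There are $2^{m-1}$ subsets of $\{1,\dots,m\}$ this large. A given one, of size $r>m/2$, occurs with probability $p^r(1-p)^{m-r}\le[p(1-p)]^{m/2}\le[a(1-a)]^{m/2}$. ∎

## 4 Proof of the Main Theorem

Put $s=k\delta$. The condition on $n$ reads
$$2s(1+\varepsilon^2)\le a\varepsilon^2,$$
and in particular $8s\le4a\varepsilon^2\le\varepsilon^2<1$.

By Lemma 2.3, the variables $Z_j=Y_{ij}/\mu_j$ satisfy the assumptions of Lemma 3.1 with $b=\delta$ and $v=2\delta+2\delta^2$. Here $1+2b+v\le e^{4\delta}$ and $(1+b)^k\ge1+s$. Using $e^y\le1+y+y^2$ for $0\le y\le1$, we obtain
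$$\mathbb E(Y_i/u-1)^2\le e^{4s}-1-2s\le2s(1+8s)\le2s(1+\varepsilon^2)\le a\varepsilon^2.$$

Chebyshev's inequality yields $\mathbb P(|Y_i/u-1|>\varepsilon)\le a$. Finally, Lemma 3.2 with $W_i=Y_i/u$ and $I=[1-\varepsilon,1+\varepsilon]$ gives
$$\mathbb P(|\hat u/u-1|>\varepsilon)\le\tfrac12\,[4a(1-a)]^{m/2}=\tfrac12\,e^{-m/C_2}\le\alpha.\qquad∎$$
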